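\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Algorithms and Lower Bounds for Lasso\\ with Shallow Circuits and No QRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso is least-squares regression over the unit $\ell_1$-ball of $\R^d$. Chen and de Wolf found an $\eps$-minimizer in quantum time $\tO(\sqrt d/\eps^2)$, using deep circuits and a writable quantum-accessible memory (QRAM). We study how the running time depends on the depth and width of the available circuits. For $d\ge1/\eps$ and all $P,D\ge1$, we give an algorithm without QRAM whose circuits have $\tO(P)$ qubits and depth $\tO(D)$, and whose total time is
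\[
\tO\Big(\frac{\sqrt d}{\eps^{1.5}}+\frac{d}{\eps D}+\frac{d}{\eps^2PD}\Big).
\]
We show that this is optimal up to polylogarithmic factors whenever $PD\ge1/\eps$, and hence at every depth if the width is unrestricted. If each circuit receives fresh samples, it is optimal for all $P$ and $D$. In particular, with circuits of polylogarithmic depth the complexity of Lasso is $\tilde\Theta(d/\eps)$, quadratically better in $\eps$ than the classical complexity.
\end{abstract}

\section{Introduction}

\subsection{Linear regression with an $\ell_1$-constraint}

Lasso~\cite{Tib96} is a standard method for fitting a sparse linear model. Its input is a set $S$ of $N$ data points $(x_i,y_i)\in[-1,1]^d\times[-1,1]$, and the task is to minimize
\[
L_S(\theta)=\frac1N\sum_i(\ip{\theta}{x_i}-y_i)^2
\qquad\text{over}\qquad B_1^d=\{\theta\in\R^d:\|\theta\|_1\le1\}.
\]
A point of $B_1^d$ whose loss is within $\eps$ of the minimum is an \emph{$\eps$-minimizer}. Classically one can be found in time $\tO(d/\eps^2)$~\cite{HK12}, which is optimal in high dimension~\cite{CW23}. The main theorem of Chen and de Wolf~\cite{CW23} gives a quantum algorithm with time $\tO(\sqrt d/\eps^2)$. They also proved a lower bound of $\Omega(\sqrt d/\eps^{1.5})$ and asked which exponent is right.

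Their algorithm makes two demands on the hardware, beyond query access to the data. It runs amplitude estimation inside minimum-finding, so it must stay coherent for about $\sqrt d/\eps$ consecutive queries. It also keeps its current solution in a QRAM, a classical memory that is rewritten during the computation and read in superposition. Without QRAM their bound becomes $\tO(\sqrt d/\eps^3)$. We ask how fast Lasso can be solved when there is no QRAM and the circuits are shallow, narrow, or both.

\subsection{Our results}

We consider a classical computer that runs a sequence of quantum circuits, each of width about $P$ and depth about $D$, and each measured completely. Time is the total work: classical operations, gates and queries, summed over all circuits. Our bounds are expressed by
\begin{equation}\label{eq:main}
\mathcal T(P,D)=\frac{\sqrt d}{\eps^{1.5}}+\frac{d}{\eps D}+\frac{d}{\eps^2PD}.
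\end{equation}
We assume $d\ge1/\eps$. A smaller instance can be padded with zero columns, so the upper bound holds for it with $d$ replaced by $1/\eps$. Table~\ref{tab} lists the main special cases.

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Circuits}&\textbf{Earlier upper bound}&\textbf{This work (no QRAM)}\\\hline
Depth $D$, any width& &$\tilde\Theta(\sqrt d/\eps^{1.5}+d/(\eps D))$\\\hline
Polylog depth, any width&$\tO(d/\eps^2)$, classical~\cite{HK12}&$\tilde\Theta(d/\eps)$\\\hline
Depth $D\ge1/\eps$, polylog width& &$\tilde\Theta(\sqrt d/\eps^{1.5}+d/(\eps^2D))$\\\hline
Unrestricted&$\tO(\sqrt d/\eps^2)$, QRAM~\cite{CW23}&$\tilde\Theta(\sqrt d/\eps^{1.5})$\\
&$\tO(\sqrt d/\eps^3)$, no QRAM~\cite{CW23}&\\\hline
\end{tabular}
\caption{Time complexity of Lasso. The lower bound $\Omega(\sqrt d/\eps^{1.5})$ is from~\cite{CW23}.}\label{tab}
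\end{table}

\subsubsection{Upper bound}
For all $P,D\ge1$ we solve Lasso in time $\tO(\mathcal T(P,D))$, without QRAM (Theorem~\ref{thm:main}). The unrestricted lower bound of~\cite{CW23} is therefore attained as soon as $D\ge\sqrt{d\eps}$ and $PD\ge\sqrt{d/\eps}$. For example, polylogarithmically many qubits suffice. With $\tO(1/\eps)$ qubits, the algorithm is both faster than that of~\cite{CW23}, by a factor of about $\eps^{-0.5}$, and shallower, by a factor of about $\eps^{-1.5}$.

The algorithm is a variant of the Frank-Wolfe method~\cite{FW56} that never looks for the best direction. To find a direction of slope $\gamma$, it examines only a $\gamma$-fraction of the coordinates, and it favors coordinates that it has used before. We prove that $\tO(1/\eps)$ iterations still suffice.

For this to pay off, testing for slope $\gamma$ must cost $\tO(1/\gamma)$ gates. A circuit that small cannot even read the current solution, which has about $1/\eps$ nonzero entries. We use discrepancy theory to maintain, for every $\gamma$, a substitute with $\tO(1/\gamma)$ nonzero entries and the same gradient up to $\gamma$. Independent sampling would need about $1/\gamma^2$ entries. The substitute is written into the circuit as a product of commuting phase gates, which can be applied in parallel, in sequence, or in separate circuits.

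\subsubsection{Lower bounds}
The second term of~\eqref{eq:main} is necessary for all $P$ and $D$ (Theorem~\ref{thm:depth}). The third is necessary if $PD\ge1/\eps$ (Theorem~\ref{thm:volume}), and for all $P$ and $D$ if each circuit receives fresh samples (Theorem~\ref{thm:fresh}). These bounds count only queries to the data, and they hold even with QRAM. One case remains open: if the data may be reused and $PD<1/\eps$, then our lower bound is only $\Omega(d/\eps)$.

\subsection{Related work}

The closest work is~\cite{CW23}, from which we take the input model, the use of Frank-Wolfe, and the hard distributions. Other quantum algorithms treat the regularization path of Lasso~\cite{DLPRV23} or obtain a speedup in the number of data points~\cite{LJ25}.

Frank-Wolfe with randomly sampled directions is studied in~\cite{FNLSS15,KPA18}. In~\cite{KPA18} the saving per iteration is offset by a larger number of iterations. We avoid this loss by reweighting, in the spirit of Clarkson's algorithm for linear programming~\cite{Cla95}.

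Coresets for positive semidefinite kernels were obtained from discrepancy by Phillips and Tai~\cite{PT20}. Ours are built like the kernel thinning of Dwivedi and Mackey~\cite{DM21}, from the self-balancing walk of Alweiss, Liu and Sawhney~\cite{ALS21}. Harrow~\cite{Har20} proposed coresets of the data as a way to avoid quantum-accessible memory; we take coresets of the iterate. Our estimation routines combine the oracle conversion of Gily\'en, Arunachalam and Wiebe~\cite{GAW19}, parallelization by fan-out~\cite{HS05}, and the removal of bias by a random phase shift~\cite{ACGN23}. For estimating one amplitude, depth has been traded for repetitions in~\cite{GKLPZ22} and for width in~\cite{OWY25}.

Tight bounded-depth lower bounds are known for search and collision finding~\cite{SZ19,HLS22}. Ambainis, Gily\'en and Kokainis~\cite{AGK26} prove tight bounds for such hybrid algorithms, including for amplitude estimation. Our proofs use the hybrid and adversary arguments~\cite{BBBV97,Amb02} within each circuit, and add up squared Hellinger distances over the circuits in the manner of Jayram~\cite{Jay09}.

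\section{Preliminaries}

We write $\Z_n=\{0,\dots,n-1\}$, and $\Delta_n$ for the set of probability vectors in $\R^n$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. Logarithms are binary, and $\tO$ hides factors polylogarithmic in $d$, $N$ and $1/\eps$.

\subsection{Computational model and quantum algorithms}

Let $X$ be the matrix with rows $x_i$. The input is accessed through the oracles
\[
O_X:\ket{i,j,z}\mapsto\ket{i,j,z\oplus X_{ij}},\qquad O_y:\ket{i,z}\mapsto\ket{i,z\oplus y_i}.
\]
A randomized classical machine adaptively chooses circuits made of queries and one- and two-qubit gates. Each circuit starts in $\ket0$, and all its qubits are measured at the end. A layer consists of gates and queries on disjoint qubits, with no geometric restriction. A classical query counts as a circuit with one query.

A \emph{$(P,D)$-algorithm} uses only circuits with at most $P$ qubits and $D$ layers. Its time is the worst-case total number of classical operations, gates and queries. It is \emph{bounded-error} if it succeeds with probability at least $9/10$ on every input. This is the model of~\cite{CW23} with the QRAM removed and the circuits restricted. Read-only quantum access to the input is still assumed.

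An error is \emph{negligible} if it can be made smaller than $(\eps/d)^C$, for any fixed $C$, at polylogarithmic cost. We make polynomially many subroutine calls, so the sum of all negligible errors is negligible. As in~\cite{CW23}, numbers and angles have $\tO(1)$ bits and we suppress the negligible rounding errors.

We use three known subroutines.

\begin{theorem}[\cite{GAW19}, Section 4.2]\label{thm:gaw}
Suppose an $m$-qubit unitary $U$ maps
\[
\ket j\ket0\mapsto\ket j\big(\sqrt{p_j}\ket{\phi_{j,1}}\ket1+\sqrt{1-p_j}\ket{\phi_{j,0}}\ket0\big).
\]
Then $\ket j\ket0\mapsto e^{\ii p_j}\ket j\ket0$ can be implemented with error $\beta$, using $\mathcal O(\log(1/\beta))$ applications of $U,U^\dagger$ and $\mathrm{poly}(m,\log(1/\beta))$ further gates.
\end{theorem}

\begin{theorem}[phase estimation~\cite{CEMM98}, followed by a median]\label{thm:pe}
For $\gamma\in(0,1]$, there is a unitary circuit that estimates an unknown $\varphi\in[-1,1]$ within $\gamma$, with failure probability $\beta$. It has $\mathrm{polylog}(1/(\gamma\beta))$ gates, each either elementary or of the form $\mathrm{diag}(1,e^{\ii2^a\varphi})$ with $2^a=\mathcal O(1/\gamma)$.
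\end{theorem}

\begin{theorem}[amplitude amplification~\cite{BHMT02}]\label{thm:aa}
Suppose that measuring $A\ket0$ gives an outcome whose last bit is~$1$ (``accept'') with probability $\sin^2\vartheta$. For odd $r$, there is a circuit with $r$ applications of $A,A^\dagger$ and $r-1$ reflections that accepts with probability $\sin^2(r\vartheta)$. Conditioned on acceptance, the distribution of the outcome is unchanged.
\end{theorem}

On $m$ qubits, each of these reflections takes $\mathcal O(m)$ gates and ancillas, and depth $\mathcal O(\log m)$.

\subsection{Expected and empirical loss}

For a distribution $\cD$ on $[-1,1]^d\times[-1,1]$, let $L_\cD(\theta)=\E_{(x,y)\sim\cD}[(\ip\theta x-y)^2]$. We speak of minimizers with respect to $S$ or $\cD$ according to which loss is meant.

\begin{lemma}\label{lem:unif}
There is an $N_0=\mathcal O(\log(2d)/\eps^2)$ such that if $S$ consists of $N\ge N_0$ independent samples from $\cD$, then with probability at least $0.99$ we have $|L_S-L_\cD|\le\eps/4$ on all of $B_1^d$.
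\end{lemma}
\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $0.99$ the empirical means of all $x_jx_k$, $x_jy$ and $y^2$ are within $\eps/16$ of their expectations. The two losses then differ by at most $(\|\theta\|_1+1)^2\eps/16$.
\end{proof}

A \emph{fresh-sample algorithm} for Lasso with respect to $\cD$ is one in which every circuit queries its own independent sample set, of a size chosen by the algorithm. This is a quantum analogue of the setting of~\cite{HK12}, where each example is visited once.

\subsection{Lasso as a quadratic program over the simplex}\label{sec:simplex}

Let $n=2d$, and let $\nu_0,\dots,\nu_{n-1}$ be the vertices $\pm e_0,\dots,\pm e_{d-1}$ of $B_1^d$. The map $u\mapsto\theta(u)=\sum_ju_j\nu_j$ takes $\Delta_n$ onto $B_1^d$. Define
\[
a_{ij}=\frac{\ip{\nu_j}{x_i}-y_i}{2}\in[-1,1],\qquad
Q_{jk}=\frac1N\sum_{i}\frac{1+a_{ij}a_{ik}}2,\qquad F(u)=u^TQu.
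\]
The matrix $Q$ is positive semidefinite with entries in $[0,1]$, and on $\Delta_n$ we have
\[
F(u)=\tfrac12+\tfrac18L_S(\theta(u))\in[\tfrac12,1].
\]
So it suffices to minimize $F$ within $\eps/8$. Fix a minimizer $u^*\in\Delta_n$ and call $F(u)-F(u^*)$ the \emph{gap} of $u$. The \emph{gain} of index $j$ at $u$ is
\[
g_j=F(u)-(Qu)_j\le1.
\]
For $\eta\in[0,1]$ we have
\begin{align}
\sum_ju_j^*g_j&\ge\tfrac12\big(F(u)-F(u^*)\big),\label{eq:gap}\\
F((1-\eta)u+\eta e_j)&\le F(u)-2\eta g_j+2\eta^2.\label{eq:step}
\end{align}
The first inequality follows from $2u^TQu^*\le F(u)+F(u^*)$. The second follows by expanding the left side and using $(e_j-u)^TQ(e_j-u)\le2$.

\section{Quantum algorithm for Lasso}

Throughout this section $\eps\in(0,1/2)$, $d\ge1/\eps$, and $P,D$ are positive integers. A \emph{procedure} is an $(\tO(P),\tO(D))$-algorithm. We abbreviate
\[
\cC(\ell)=\ell+\frac{\ell^2}{PD}.
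\]

\subsection{The Frank-Wolfe algorithm with sampled directions}

We replace the linear subproblem of Frank-Wolfe by the following weaker task.

\begin{definition}\label{def:draw}
Let $\Lambda$ be a list of indices in which $j$ occurs $c_j$ times. A \emph{$\gamma$-draw from $\Lambda$}, at the point $u$, is a random experiment that returns an index or nothing, such that:
\begin{enumerate}
\item a returned index has gain at least $\gamma/2$;
\item either some index is returned with probability at least $1/16$, or every $j$ with $g_j\ge\gamma$ is returned with probability at least $\gamma c_j/16$.
\end{enumerate}
The first alternative refers to the total probability of returning an index. Within an algorithm, all probabilities are conditional on the past.
\end{definition}

We regard $\Z_n$ as the list containing every index once. Let $\delta_0$ be the power of~$2$ in $(\eps/64,\eps/32]$, and let $\lambda=\log(2/\delta_0)$.

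\begin{algorithm}[hbt]
\SetKwInOut{Output}{output}
$u\leftarrow e_0$\;
\For{$\delta=1/16,\,1/32,\dots,\delta_0$}{
 $\Lambda\leftarrow$ the empty list\;
 \For{$3200\lambda^2(\lambda+37)/\delta$ iterations, or until $|\Lambda|=32/\delta$}{
  choose $\gamma$ uniformly from $\Gamma=\{\delta,2\delta,4\delta,\dots,1\}$\;
  make a $\gamma$-draw from $\Z_n$ or from $\Lambda$, each with probability $1/2$\;
  \If{an index $j$ is returned}{
   $u\leftarrow(1-\delta/4)u+(\delta/4)e_j$, and append $j$ to $\Lambda$\;}
 }
}
\Output{$\theta(u)$}
\caption{Frank-Wolfe with sampled directions}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:fw}
Algorithm~\ref{alg} makes $\tO(1/\eps)$ draws and $\mathcal O(1/\eps)$ updates of $u$. It outputs an $\eps$-minimizer with probability at least $0.99$.
\end{theorem}
\begin{proof}
The two counts are geometric sums. Call the execution of the outer loop for one value of $\delta$ a phase. We show that a phase that starts with gap at most $8\delta$ ends with gap at most $4\delta$, except with probability $1/(100\lambda)$. This suffices, because the initial gap is at most $1/2$, there are at most $\lambda$ phases, and $4\delta_0\le\eps/8$.

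Every update uses an index of gain at least $\delta/2$, so by~\eqref{eq:step} it lowers $F$ by at least $\delta^2/8$. Hence the gap never increases, and the phase has succeeded if $|\Lambda|$ reaches $32/\delta$. Let $c_j$ be the multiplicity of $j$ in $\Lambda$, and define
\[
\Phi=\delta|\Lambda|+\sum_ju_j^*\sum_{a=1}^{c_j}\frac1a.
\]
This potential starts at $0$, never decreases, and is at most $33+\ln(32/\delta)\le\lambda+37$. Appending $j$ raises it by $\delta+u_j^*/(c_j+1)$.

Consider an iteration that starts with gap above $4\delta$. We claim that $\Phi$ grows in expectation by at least $\delta/(32\lambda)$. There are $2|\Gamma|\le2\lambda$ equally likely draws. If one of them satisfies the first alternative of Definition~\ref{def:draw}, then the term $\delta|\Lambda|$ gives the claim. Otherwise they all satisfy the second alternative, and the expected growth is at least
\[
\frac1{2\lambda}\sum_{\gamma\in\Gamma}\ \sum_{j:\,g_j\ge\gamma}\frac{\gamma+\gamma c_j}{16}\cdot\frac{u_j^*}{c_j+1}
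=\frac1{32\lambda}\sum_ju_j^*\sum_{\gamma\in\Gamma:\,\gamma\le g_j}\gamma
\ \ge\ \frac1{32\lambda}\sum_ju_j^*(g_j-\delta)\ \ge\ \frac{\delta}{32\lambda}.
\]
For the first inequality, note that the inner sum is $2^{a+1}\delta-\delta$ when $2^a\delta\le g_j<2^{a+1}\delta$ with $a\ge0$, and is $0$ when $g_j<\delta$. The second inequality is~\eqref{eq:gap}.

The expected number of iterations that start with gap above $4\delta$ is therefore at most $32\lambda(\lambda+37)/\delta$. Markov's inequality completes the proof.
\end{proof}

\subsection{Approximating entries of the gradient}

Define the \emph{length} of $w\in\R^n$ as $\sum_k\lceil|w_k|\rceil$. A vector of length $\ell$ is a sum of $\ell$ \emph{terms} $\alpha e_k$ with $|\alpha|\le1$. An $s$-sparse vector has length at most $s+\|w\|_1$. Vectors are held in classical memory as lists of their nonzero entries. Our algorithm accesses the data only through the following unitary.

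\begin{lemma}\label{lem:phase}
Given $w$ of length $\ell\ge1$, the unitary
\[
U_w:\ket b\ket j\mapsto e^{\ii b(Qw)_j}\ket b\ket j\qquad(b\in\{0,1\},\ j\in\Z_n)
\]
can be implemented with negligible error by a circuit of size $\tO(\ell)$, width $\tO(\min\{P,\ell\})$ and depth $\tO(1+\ell/P)$.
\end{lemma}
\begin{proof}
First let $w=\alpha e_k$ be a single term. Prepare the uniform superposition over $i\in\Z_N$, compute $a_{ij}$ and $a_{ik}$ with $\mathcal O(1)$ queries, and rotate a qubit so that it is $1$ with probability $b|\alpha|(1+a_{ij}a_{ik})/2$. Averaged over $i$, this probability is $b|\alpha|Q_{jk}$. Theorem~\ref{thm:gaw} gives $U_{|\alpha|e_k}$ with $\tO(1)$ gates, and we invert the circuit if $\alpha<0$.

In general, copy the basis state $\ket b\ket j$ into $\min\{P,\ell\}$ registers with a tree of CNOT gates. Divide the terms evenly among the registers, apply their unitaries, and undo the copying. The phases add up to $b(Qw)_j$.
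\end{proof}

A vector of length much larger than $PD$ has to be split over several circuits. We make the estimates unbiased so that their errors partly cancel. Unbiasedness is also needed in the next subsection.

\begin{theorem}\label{thm:est}
Given $j\in\Z_n$ and $w$ of length $\ell\ge1$, a procedure with time $\tO(\cC(\ell))$ outputs, up to negligible error, a random variable $Y$ satisfying $\E[Y]=(Qw)_j$ and $|Y-(Qw)_j|\le1$.
\end{theorem}
\begin{proof}
Split the terms of $w$ into $G=\lceil\ell/(PD)\rceil$ vectors $w_1,\dots,w_G$ of length at most $\ell'=\min\{\ell,PD\}$. Let $\varphi_a=(Qw_a)_j\in[-\ell',\ell']$. Choose a negligible $\beta$ and put $\rho=(2G\ln(2/\beta))^{-1/2}\le1$. For each $a$ we do the following.

First apply Theorem~\ref{thm:pe} to $\varphi_a/\ell'$, to obtain $\hat\varphi_a$ with $|\hat\varphi_a-\varphi_a|\le1$. This uses Lemma~\ref{lem:phase} on $\tO(1)$ vectors of length $\mathcal O(\ell')$.

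Next prepare $(\ket0+e^{\ii\varphi_a}\ket1)/\sqrt2$ using $U_{w_a}$. Measure it in the basis $(\ket0\pm e^{\ii\xi}\ket1)/\sqrt2$ for a uniformly random angle $\xi$, and record the number $\pm e^{\ii\xi}$. The recorded number is $e^{\ii(\varphi_a+\omega)}$, where $\omega$ has density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$. In particular $\omega$ is symmetric about $0$ and $\E[e^{\ii\omega}]=1/2$.

Average $\mathcal O(\rho^{-2}\log(1/\beta))$ independent such numbers. The argument of the average is $\varphi_a+\zeta_a$ modulo $2\pi$, where $\zeta_a\in[-\pi,\pi]$ is symmetric. By Hoeffding's inequality for the real and imaginary parts, $|\zeta_a|\le\rho$ except with probability $\beta$. In that case $|\varphi_a+\zeta_a-\hat\varphi_a|\le2<\pi$, so we recover the real number $\varphi_a+\zeta_a$ as the representative nearest to $\hat\varphi_a$.

We output the sum of these numbers, which is $(Qw)_j+\zeta$ with $\zeta=\sum_a\zeta_a$. The variables $\zeta_a\mathbf 1[|\zeta_a|\le\rho]$ are independent and symmetric, so their sum exceeds $1$ in absolute value with probability at most $2e^{-1/(2G\rho^2)}=\beta$. Except with negligible probability, the output thus equals $Y=(Qw)_j+\zeta\mathbf 1[|\zeta|\le1]$. This has the right mean because $\zeta$ is symmetric. We ran $\tO(G^2)$ circuits of size $\tO(\ell')$, which takes time $\tO(\cC(\ell))$.
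\end{proof}

\subsection{A coreset data structure}

Call $\tilde u\in\Delta_n$ a \emph{$\gamma$-coreset} of $u\in\Delta_n$ if $\|Q(u-\tilde u)\|_\infty\le\gamma$. Sparse coresets will take the place of the KP-tree of~\cite{CW23}. The basic step is the self-balancing walk~\cite{ALS21,DM21}. We include its analysis because we know the inner products only approximately.

\begin{lemma}\label{lem:walk}
There is a number $c\ge2$ with $c=\mathcal O(\log(d/\eps))$ such that the following holds. Given $m$ disjoint pairs $(k_r,k_r')$ of indices, a procedure with time $\tO(m\,\cC(m))$ finds signs $\sigma_r\in\{\pm1\}$ such that, except with negligible probability,
\[
\Big\|Q\sum_{r=1}^m\sigma_r(e_{k_r}-e_{k_r'})\Big\|_\infty\le c.
\]
\end{lemma}
\begin{proof}
For the analysis write $Q_{jk}=\ip{z_j}{z_k}$, where $\|z_j\|_2\le1$. Let $v_r=(z_{k_r}-z_{k_r'})/2$ and $s_r=\sum_{a\le r}\sigma_av_a$. Our goal is $|\ip{z_j}{s_m}|\le c/2$ for all $j$.

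We choose the signs in order. With $w=\sum_{a<r}\sigma_a(e_{k_a}-e_{k'_a})$ we have
\[
\ip{s_{r-1}}{v_r}=\tfrac14\big((Qw)_{k_r}-(Qw)_{k_r'}\big).
\]
Two calls to Theorem~\ref{thm:est} give an unbiased estimate $Y_r$ of this number with error at most $1/2$ (for $r=1$ take $Y_1=0$). Set $\sigma_r=1$ with probability $(1-Y_r/c)/2$, clipped to $[0,1]$. The total time is as claimed.

Call step $r$ \emph{bad} if $|\ip{s_{r-1}}{v_r}|>c/2$. Before the first bad step there is no clipping, so $\xi_r=\sigma_r+\ip{s_{r-1}}{v_r}/c$ has conditional mean $0$, and $|\xi_r|\le2$. From the first bad step onwards, define $\xi_r=0$. Let
\[
A_r=I-v_rv_r^T/c,\qquad \hat s_0=0,\qquad \hat s_r=A_r\hat s_{r-1}+\xi_rv_r.
\]
Then $\hat s_r=s_r$ for all $r$ before the first bad step.

Fix $r$ and a vector $z$ with $\|z\|_2\le1$. Put $f_r=z$ and $f_{a-1}=A_af_a$. These vectors are deterministic, and unrolling the recursion gives $\ip z{\hat s_r}=\sum_{a\le r}\xi_a\ip{f_a}{v_a}$. Since $\|v_a\|_2\le1\le c$, we have
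\[
\|f_{a-1}\|_2^2\le\|f_a\|_2^2-\ip{f_a}{v_a}^2/c,\qquad\text{and hence}\qquad\sum_{a\le r}\ip{f_a}{v_a}^2\le c.
\]
Azuma's inequality now gives $\Pr[|\ip z{\hat s_r}|>c/2]\le2e^{-c/32}$. Apply this to the $m$ numbers $\ip{v_r}{\hat s_{r-1}}$ and the $n$ numbers $\ip{z_j}{\hat s_m}$. If $c$ is a sufficiently large multiple of $\log(d/\eps)$, then except with negligible probability no step is bad and the goal is met.
\end{proof}

We now round one bit at a time, as in~\cite{LSV86}. Let $\gamma_0=\delta_0/32$.

\begin{lemma}\label{lem:round}
Given an $s$-sparse $u\in\Delta_n$, a procedure with time $\tO(s\,\cC(s))$ computes $\tO(1)$ vectors, each $s$-sparse. Except with negligible probability, they include an $\tO(1/\gamma)$-sparse $\gamma$-coreset of $u$ for every $\gamma\in[\gamma_0,1]$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log(4s/\gamma_0)\rceil$. Round every entry of $u$ down to a multiple of $2^{-J}$, and add the lost mass to one entry of the support. This gives $u^{(J)}\in\Delta_n$ with $\|Q(u-u^{(J)})\|_\infty\le\|u-u^{(J)}\|_1\le\gamma_0/2$.

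Suppose $a\ge1$ and $u^{(a)}\in\Delta_n\cap2^{-a}\Z^n$. The integer vector $2^au^{(a)}$ has even sum, so its odd entries can be paired. Apply Lemma~\ref{lem:walk} to these pairs and set
\[
u^{(a-1)}=u^{(a)}+2^{-a}\sum_r\sigma_r(e_{k_r}-e_{k_r'})\ \in\ \Delta_n\cap2^{-(a-1)}\Z^n.
\]
The support does not grow, and $\|Q(u^{(a)}-u^{(a-1)})\|_\infty\le c2^{-a}$. Thus $u^{(a)}$ is a $2^a$-sparse $(\gamma_0/2+c2^{-a})$-coreset of $u$. For a given $\gamma$, take $a=\min\{J,\lceil\log(2c/\gamma)\rceil\}$.
\end{proof}

Recomputing the coresets after every update would be too slow, so we use the logarithmic method of Bentley and Saxe~\cite{BS80}.

\begin{theorem}\label{thm:ds}
Suppose $u$ starts at $e_0$ and undergoes $\mathcal O(1/\eps)$ adaptively chosen updates $u\leftarrow(1-\eta)u+\eta e_j$ with $\eta\in(0,1)$. A procedure with total time $\tO(\cC(1/\eps)/\eps)$ maintains a classical data structure of $\tO(1/\eps)$ bits. Except with negligible probability, at all times the structure provides:
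\begin{itemize}
\item for any $\gamma\in[\gamma_0,1]$, an $\tO(1/\gamma)$-sparse $\gamma$-coreset of $u$, in time $\tO(1/\gamma)$;
\item a number $\hat F$ with $|\hat F-F(u)|\le\delta_0/16$.
\end{itemize}
\end{theorem}
\begin{proof}
We keep $u$ as a convex combination of \emph{blocks} in $\Delta_n$. The blocks have distinct ranks, and a block of rank $a$ is $2^a$-sparse. Initially $e_0$ is the only block and has rank $0$. An update multiplies all weights by $1-\eta$ and adds the block $e_j$ with rank $0$ and weight $\eta$. While two blocks have equal rank, we replace them by their weighted average, which receives the sum of their weights and the next rank.

We apply Lemma~\ref{lem:round} to each block when it is created. This uses new randomness after the block has been fixed, so adaptivity does not affect the guarantee. During $t$ updates at most $(t+1)/2^a$ blocks of rank $a$ are created. The total time is therefore $\tO(t\,\cC(t))$, and the space is $\tO(t)$. There are $\mathcal O(\log t)$ blocks at any moment, and the corresponding convex combination of their $\gamma$-coresets is a $\gamma$-coreset of $u$.

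To maintain $\hat F$ we use the identity
\[
F((1-\eta)u+\eta e_j)=(1-\eta)^2F(u)+2\eta(1-\eta)(Qu)_j+\eta^2Q_{jj}.
\]
Let $\tilde u$ be the $\gamma_0$-coreset of $u$. Theorem~\ref{thm:est}, applied to $\tilde u/\gamma_0$ and to $e_j/\gamma_0$, estimates $(Qu)_j$ and $Q_{jj}$ within $2\gamma_0=\delta_0/16$ in time $\tO(\cC(1/\eps))$. We estimate $F(e_0)=Q_{00}$ in the same way. The three coefficients in the identity are nonnegative and sum to $1$, so the error of $\hat F$ stays at most $\delta_0/16$.
\end{proof}

\subsection{Quantum algorithms for Lasso with respect to $S$}

It remains to implement the draws.

\begin{lemma}\label{lem:draw}
Given the data structure of Theorem~\ref{thm:ds}, each draw of Algorithm~\ref{alg} can be implemented, up to negligible error, by a procedure with time
\begin{equation}\label{eq:drawcost}
\tO\Big(\sqrt{\frac d\eps}+\frac dD+\frac d{\eps PD}\Big).
\end{equation}
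\end{lemma}
\begin{proof}
Consider a $\gamma$-draw from a list of size $m$ with multiplicities $c_j$. If $m=0$ we return nothing. Otherwise let $B=\lceil\gamma m\rceil$, and obtain a $(\gamma/16)$-coreset $\tilde u$ of $u$.

To \emph{test} $j$, estimate $(Q\tilde u)_j$ within $\gamma/16$, subtract the result from $\hat F$, and accept if the difference is at least $3\gamma/4$. Except with negligible probability, this difference is within $3\gamma/16$ of $g_j$. So the acceptance probability $\tau_j$ is at least $1/2$ if $g_j\ge\gamma$, and negligible if $g_j<\gamma/2$. A \emph{trial} tests a uniformly random member of the list, and accepts with probability $p=\sum_jc_j\tau_j/m$. We may assume $p>0$, since otherwise returning nothing is a valid draw.

We will run independent experiments and return the first accepted index. In each experiment, an accepted index has distribution $c_j\tau_j/(mp)$. The probability $q$ that some experiment accepts will satisfy
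\begin{equation}\label{eq:q}
\tfrac18\min\{1,Bp\}\le q\le\mathcal O(Bp).
\end{equation}
This suffices, because $j$ is then returned with probability $(q/p)\,c_j\tau_j/m$. By the upper bound, indices of gain below $\gamma/2$ are returned with negligible probability, and for the analysis we replace such outputs by nothing. If $Bp\ge1$, an index is still returned with probability at least $1/16$. If $Bp<1$, each $j$ with $g_j\ge\gamma$ is returned with probability at least $Bc_j/(16m)\ge\gamma c_j/16$.

\paragraph{Plain draws.} For the list $\Lambda$, and for the list $\Z_n$ when $\gamma PD<1$, we run $B$ trials. Each picks $j$ classically and applies Theorem~\ref{thm:est} to $16\tilde u/\gamma$. Then $q=1-(1-p)^B$ lies between $\frac12\min\{1,Bp\}$ and $Bp$, and the time is $\tO(B\,\cC(1/\gamma))$.

For $\Lambda$ we have $B\le32\gamma/\delta$, so the time is $\tO(\cC(1/\eps))$. This is within~\eqref{eq:drawcost} because $d\ge1/\eps$. For $\Z_n$ we have $B=\mathcal O(\gamma d)$, because $\gamma d>1/64$. As $\gamma PD<1$, the time is $\tO(d/(\gamma PD))$, again within~\eqref{eq:drawcost}.

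\paragraph{Amplified draws.} For the list $\Z_n$ when $\gamma PD\ge1$, we make the trial unitary. Prepare the uniform superposition over $j$, and run Theorem~\ref{thm:pe} with the gates $U_{2^a\tilde u}$. By Lemma~\ref{lem:phase} the trial has size $\tO(1/\gamma)$, width $\tO(\min\{P,1/\gamma\})$ and depth $\tO(1+1/(\gamma P))$. Let $R$ be the largest power of $3$ with
\[
R\le\min\{\sqrt B,\ D,\ \gamma PD\}.
\]
For each $r\in\{1,3,9,\dots,R\}$, run the circuit of Theorem~\ref{thm:aa} exactly $\lceil B/R^2\rceil$ times. All these circuits have depth $\tO(D)$.

Write $p=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2]$. The upper bound in~\eqref{eq:q} follows from $\sin^2(r\vartheta)\le r^2p$. For the lower bound, take the largest $r$ in our set with $r\vartheta\le\pi/2$. If $r=R$, then $\sin^2(r\vartheta)\ge(4/\pi^2)R^2p$. Otherwise $r\vartheta>\pi/6$ and $\sin^2(r\vartheta)>1/4$. In both cases one run accepts with probability at least $\frac14\min\{1,R^2p\}$, and the repetitions give~\eqref{eq:q}. The time is
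\[
\tO\Big(\frac B{R^2}\cdot\frac R\gamma\Big)=\tO\Big(\frac{\sqrt B}\gamma+\frac B{\gamma D}+\frac B{\gamma^2PD}\Big).
\]
Since $B=\mathcal O(\gamma d)$ and $\gamma>\eps/64$, this is within~\eqref{eq:drawcost}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2)$, $d\ge1/\eps$ and $P,D\ge1$. There is an algorithm that finds an $\eps$-minimizer for Lasso with respect to $S$, with probability at least $0.98$, in time
\[
\tO\Big(\frac{\sqrt d}{\eps^{1.5}}+\frac{d}{\eps D}+\frac{d}{\eps^2PD}\Big).
\]
Its circuits have $\tO(P)$ qubits and depth $\tO(D)$. It uses no QRAM, and $\tO(1/\eps)$ bits of classical working memory.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg}, maintaining $u$ by Theorem~\ref{thm:ds} and making the draws by Lemma~\ref{lem:draw}. Except with negligible probability, this run coincides with one in which every draw satisfies Definition~\ref{def:draw} exactly. Correctness then follows from Theorem~\ref{thm:fw}.

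There are $\tO(1/\eps)$ draws, each of cost~\eqref{eq:drawcost}. The data structure takes time $\tO(1/\eps^2+1/(\eps^3PD))$, which is within the stated bound because $d\ge1/\eps$. Every circuit has width $\tO(\min\{P,1/\eps\})$ and can be generated layer by layer from the stored vectors. This gives the bound on the memory.
\end{proof}

\subsection{Quantum algorithms for Lasso with respect to $\cD$}

\begin{corollary}\label{cor:dist}
With the resources of Theorem~\ref{thm:main}, a bounded-error algorithm finds an $\eps$-minimizer with respect to $\cD$ from $N_0$ stored samples. A fresh-sample algorithm achieves the same bounds.
\end{corollary}
\begin{proof}
For stored samples, apply Theorem~\ref{thm:main} with error $\eps/2$ (padding $d$ if necessary), and then Lemma~\ref{lem:unif}.

For fresh samples, let $\bar Q=\E[Q]$. This matrix has all the properties of Section~\ref{sec:simplex}, with $L_\cD$ in place of $L_S$. Give each circuit a sample set whose size is a sufficiently large polynomial in $d/\eps$. By Hoeffding's inequality, except with negligible probability, the entries of each circuit's matrix $Q$ differ negligibly from those of $\bar Q$. The data enter only through the gates $U_w$, so the run is negligibly far from a run on $\bar Q$.
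\end{proof}

\section{Quantum query lower bounds for Lasso}

In this section $\eps$ is at most a sufficiently small constant (in particular $\eps\le1/40000$), and $d\ge1/\eps$. A \emph{solver} is a bounded-error $(P,D)$-algorithm that finds an $\eps$-minimizer, either with respect to a stored set of $N\ge N_0$ points or with respect to $\cD$ from fresh samples. We let $T$ be its worst-case number of queries, and assume that its output always lies in $B_1^d$.

Chen and de Wolf~\cite[Section 4]{CW23} proved that finding a $2\eps$-minimizer with respect to an unknown distribution takes $\Omega(\sqrt d/\eps^{1.5})$ quantum queries in this range of parameters, whatever the number of samples. Together with Lemma~\ref{lem:unif}, this gives the first term of~\eqref{eq:main} for every solver. We prove the other two.

\subsection{Detecting one biased column using a Lasso solver}

We use the distributions of~\cite{CW23}. Let $m=\lfloor1/(100\eps)\rfloor\ge400$ and $\mu=1/m=\Theta(\eps)$. For $W\subseteq\Z_d$, a sample from $\cD_W$ has $y=1$ and independent entries $x_j\in\{\pm1\}$, with mean $\mu$ if $j\in W$ and mean $0$ otherwise.

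\begin{lemma}\label{lem:detect}
For every solver there is a set $W_0$ of size $m-1$ with the following property. For a uniformly random $k\notin W_0$, the event $\theta_k\ge\mu/2$ has probability at most $0.03$ when the data come from $\cD_{W_0}$, and at least $0.8$ when they come from $\cD_{W_0\cup\{k\}}$.
\end{lemma}
\begin{proof}
Let $|W|=m$ and $\theta^0=\mu\sum_{j\in W}e_j\in B_1^d$, so that $\|\theta^0\|_2^2=\mu$. For $\theta\in B_1^d$,
\[
L_{\cD_W}(\theta)=(1-\ip\theta{\theta^0})^2+\|\theta\|_2^2-\mu^2\sum_{j\in W}\theta_j^2\ \ge\ 1-\mu-\mu^2+\|\theta-\theta^0\|_2^2.
\]
Also $L_{\cD_W}(\theta^0)\le1-\mu+\mu^2$. A $2\eps$-minimizer therefore has $\|\theta-\theta^0\|_2^2\le2\eps+2\mu^2$, and so at most $8\eps m^2+8\le m/10$ indices $j\in W$ have $\theta_j<\mu/2$.

By Lemma~\ref{lem:unif}, the solver outputs a $2\eps$-minimizer with probability at least $0.99\cdot0.9$. For uniformly random $W$ and $k\in W$, the event thus has probability at least $0.99\cdot0.9\cdot0.9>0.8$. By averaging we can fix $W_0=W\setminus\{k\}$ so that this still holds. Under $\cD_{W_0}$ the output is independent of $k$, and at most $2m$ of its entries are $\ge\mu/2$. The event then has probability at most $2m/(d-m+1)<0.03$.
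\end{proof}

Fix this $W_0$ and put $d'=d-m+1\ge0.99d$. For stored data we couple the two inputs as follows. Draw $X$ from $\cD_{W_0}$, choose $k\notin W_0$ uniformly, and obtain $X'$ by changing each $-1$ in column $k$ to $+1$ independently with probability $\mu$. The rows of $X'$ are then independent samples from $\cD_{W_0\cup\{k\}}$. We will use that
\begin{equation}\label{eq:couple}
\Pr[X_{ik}\ne X'_{ik}\mid k,X]\le\mu\qquad\text{and}\qquad\Pr[X_{ik}\ne X'_{ik}\mid k,X']\le\frac{\mu}{1+\mu}\le\mu.
\end{equation}

\subsection{Adding up the progress of many circuits}

Consider an experiment with finitely many rounds. Given the earlier outcomes, the outcome $o_r$ of round $r$ has distribution $p_r$ under a null hypothesis and $p_r'$ under an alternative. Put
\[
h_r=1-\sum_o\sqrt{p_r(o)p_r'(o)},\qquad Z_r=\prod_{a\le r}\sqrt{p_a'(o_a)/p_a(o_a)}.
\]
Fix any rule that, on the basis of the outcomes so far, may raise an \emph{alarm} at the end of a round. Round $r$ is \emph{live} if no earlier round raised an alarm and $|Z_a-1|<1/2$ for all $a<r$. Under the null hypothesis, let $H$ be the expected sum of $h_r$ over the live rounds, and let $\kappa$ be the probability that a live round raises an alarm.

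\begin{lemma}\label{lem:chain}
If an event has probability $\alpha$ under the null hypothesis and $\alpha'$ under the alternative, then $12H+\kappa\ge1-\alpha-4(1-\alpha')$.
\end{lemma}
\begin{proof}
Under the null hypothesis and given the past, $\E[Z_r]=(1-h_r)Z_{r-1}$ and $\E[Z_r^2]\le Z_{r-1}^2$. So a live round increases $(Z-1)^2$ in expectation by at most $2Z_{r-1}h_r\le3h_r$. After the last live round, $(Z-1)^2$ therefore has expectation at most $3H$, and it is $\ge1/4$ with probability at most $12H$.

Hence with probability at least $1-\alpha-12H-\kappa$, the event does not occur, all rounds are live, and the final $Z$ exceeds $1/2$. Each such sequence of outcomes is at least a quarter as likely under the alternative. Thus $4(1-\alpha')\ge1-\alpha-12H-\kappa$.
\end{proof}

Our rounds are the circuits of the solver, with its classical randomness fixed. For stored data the two hypotheses are the fixed inputs $X$ and $X'$. For fresh samples they are $\cD_{W_0}$ and $\cD_{W_0\cup\{k\}}$. Let a bar denote the average over $k$, the classical randomness and, for stored data, the pair $(X,X')$. Lemmas~\ref{lem:detect} and~\ref{lem:chain} give
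\begin{equation}\label{eq:progress}
12\bar H+\bar\kappa\ge0.17.
\end{equation}
If circuit $r$ ends in the pure states $\psi$ and $\psi'$ under the two hypotheses, then by Cauchy--Schwarz
\begin{equation}\label{eq:hell}
h_r\le1-|\ip\psi{\psi'}|\le\tfrac12\|\psi-\psi'\|^2.
\end{equation}

\subsection{Lower bounds for stored data}

\begin{theorem}\label{thm:depth}
Every solver has $T=\Omega(d/(\eps D))$, whatever its width.
\end{theorem}
\begin{proof}
A fresh-sample solver can take its samples from disjoint parts of one large stored set, so we may use the coupling $(X,X')$ for both kinds of solver. We use no alarms.

In circuit $r$, let $\psi_t$ be the state before layer $t$ on input $X$. Let $\Pi_t$ project onto the basis states in which some query of that layer addresses an entry where $X$ and $X'$ differ. Changing the input one layer at a time gives $\|\psi-\psi'\|\le2\sum_t\|\Pi_t\psi_t\|$. By~\eqref{eq:hell} and Cauchy--Schwarz,
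\[
h_r\le2D\sum_t\|\Pi_t\psi_t\|^2.
\]
Under the null hypothesis and given $X$, the run is independent of $(k,X')$. By~\eqref{eq:couple}, any fixed entry differs with probability at most $\mu/d'$. A union bound over the queries in each layer gives $\bar H\le2D\mu T/d'$. Now apply~\eqref{eq:progress}.
\end{proof}

To gain a second factor of $\mu$, we use both halves of~\eqref{eq:couple}. The difficulty is that on input $X'$ the solver may find column $k$ and then concentrate its queries there. The alarm deals with this.

\begin{theorem}\label{thm:volume}
If $PD\ge1/\eps$, then every solver for stored data has $T=\Omega(d/(\eps^2PD))$.
\end{theorem}
\begin{proof}
Each circuit has at most $V=PD$ queries, which we put in sequence. Let $\psi_t$ and $\psi'_t$ be the states before query $t$ of circuit $r$, on inputs $X$ and $X'$. Let $\Pi_k$ project onto queries to column $k$, and $\Pi$ onto queries to entries where the inputs differ. Define
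\[
q_r=\sum_t\|\Pi_k\psi_t\|^2,\qquad b_r=\sum_t\|\Pi\psi_t\|^2,
\]
define $q_r'$ and $b_r'$ likewise from $\psi_t'$, and let $f_r=2\sqrt{b_rb_r'}$.

Query $t$ changes the inner product of the two states by at most $2\|\Pi\psi_t\|\|\Pi\psi_t'\|$. So throughout the circuit, their squared distance is at most $2f_r$. Using~\eqref{eq:hell} and the triangle inequality,
\begin{equation}\label{eq:two}
h_r\le f_r,\qquad q_r'\le2q_r+4Vf_r.
\end{equation}

Raise the alarm as soon as $q_1'+\dots+q_r'>V$. This rule depends on $k$, $X'$ and the outcomes, but not on $X$. Below, $\E$ includes both the averaging in~\eqref{eq:progress} and the outcomes under the null hypothesis, and all sums are over live rounds. Given $X$, the run is independent of $(k,X')$. Extending the sums to all rounds therefore gives
\[
\E\sum q_r\le T/d',\qquad\E\sum b_r\le\mu T/d'.
\]

We claim that $\E\sum b_r'\le8\mu V$. If round $r$ is live, then $Z_{r-1}>1/2$, so its history is at most $4$ times as likely on input $X$ as on input $X'$. At the cost of a factor $4$, we may thus generate the outcomes from $X'$ and sum over all rounds not preceded by an alarm. In that expression, only the projector $\Pi$ depends on $X$. By~\eqref{eq:couple}, averaging over $X$ given $(k,X')$ replaces $b_r'$ by at most $\mu q_r'$. The sum of $q_r'$ over these rounds is at most $2V$, by the alarm rule and because each $q_r'\le V$. This proves the claim.

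By Cauchy--Schwarz, $\E\sum f_r\le\mu\sqrt{32VT/d'}$. If a live round raises the alarm, then $\sum q_r'>V$. So~\eqref{eq:two} and Markov's inequality give
\[
\bar H\le\E\sum f_r,\qquad\bar\kappa\le\frac{2T}{d'V}+4\,\E\sum f_r.
\]
Inserting these in~\eqref{eq:progress}, we get
\[
0.17\le16\mu\sqrt{32VT/d'}+\frac{2T}{d'V}.
\]
Hence $T=\Omega(d\cdot\min\{1/(\eps^2V),\,V\})$. For $V\ge1/\eps$ the minimum is its first argument.
\end{proof}

\subsection{Lower bound for fresh samples}

\begin{theorem}\label{thm:fresh}
For all $P$ and $D$, every fresh-sample solver has $T=\Omega(d/(\eps^2PD))$.
\end{theorem}
\begin{proof}
We purify the sample set of each circuit, as in~\cite{Zha19}. For each entry of mean $a\in\{0,\mu\}$, introduce a qubit in state $\ket0$ together with the observable
\[
M_a=\begin{pmatrix}a&\sqrt{1-a^2}\\\sqrt{1-a^2}&-a\end{pmatrix}.
\]
It has eigenvalues $\pm1$ and expectation $a$ in that state. Let $G_\pm$ be the unitaries that XOR the encodings of $\pm1$ into the answer register, and let a query to the entry apply
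\[
\tfrac12(I+M_a)\otimes G_++\tfrac12(I-M_a)\otimes G_-.
\]
Expanding the new qubits in the eigenbases of their observables shows that the circuit's outcome has the same distribution as on a random sample set.

The two hypotheses now share the initial state. Their query operators differ only on column $k$, and there by at most $\|M_\mu-M_0\|\le\sqrt2\mu$ in norm. Put the at most $PD$ queries of circuit $r$ in sequence, and let $\psi_t$ be the state before query $t$ under the null hypothesis. With $\Pi_k$ as before, $\|\psi-\psi'\|\le\sqrt2\mu\sum_t\|\Pi_k\psi_t\|$, and so
\[
h_r\le\mu^2PD\sum_t\|\Pi_k\psi_t\|^2.
\]
The states $\psi_t$ do not depend on $k$. Hence $\bar H\le\mu^2PDT/d'$, and~\eqref{eq:progress} without alarms completes the proof.
\end{proof}

Together with Theorem~\ref{thm:main} and Corollary~\ref{cor:dist}, these bounds determine the tradeoff.

\begin{corollary}
Let $\eps$ be at most a sufficiently small constant, and let $d\ge1/\eps$. Every solver for stored data with $PD\ge1/\eps$, and every fresh-sample solver, makes
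\[
\Omega\Big(\frac{\sqrt d}{\eps^{1.5}}+\frac{d}{\eps D}+\frac{d}{\eps^2PD}\Big)
\]
queries. In both cases an algorithm without QRAM matches this bound, up to polylogarithmic factors in time, width and depth.
\end{corollary}

\section{Future work}

Three questions remain.
\begin{itemize}
\item For stored data and $PD<1/\eps$, enlarging $P$ in Theorem~\ref{thm:volume} gives only $\Omega(d/\eps)$, against the upper bound $\tO(d/(\eps^2PD))$. By Theorem~\ref{thm:fresh}, a faster algorithm would have to profit from reading the same data in different circuits. Is that possible?
\item We bound the depth of each circuit, but the circuits are chosen adaptively and Algorithm~\ref{alg} has about $1/\eps$ sequential iterations. How few rounds of adaptivity suffice for the same total time?
\item What is the tradeoff for $d\ll1/\eps$, and what is it for Ridge regression?
\end{itemize}

\begin{thebibliography}{DLPRV23}

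\bibitem[ACGN23]{ACGN23} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en, and G.~Nannicini. Quantum tomography using state-preparation unitaries. In \emph{SODA}, 2023. arXiv:2207.08800.

\bibitem[AGK26]{AGK26} A.~Ambainis, A.~Gily\'en, and M.~Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.

\bibitem[ALS21]{ALS21} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021.

\bibitem[Amb02]{Amb02} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{Journal of Computer and System Sciences}, 64(4):750--767, 2002.

\bibitem[BBBV97]{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305:53--74, 2002.

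\bibitem[BS80]{BS80} J.~Bentley and J.~Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem[CEMM98]{CEMM98} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca. Quantum algorithms revisited. \emph{Proceedings of the Royal Society A}, 454:339--354, 1998.

\bibitem[Cla95]{Cla95} K.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2):488--499, 1995.

\bibitem[CW23]{CW23} Y.~Chen and R.~de Wolf. Quantum algorithms and lower bounds for linear regression with norm constraints. In \emph{ICALP}, 2023. arXiv:2110.13086.

\bibitem[DLPRV23]{DLPRV23} J.~F. Doriguello, D.~Lim, C.~S. Pun, P.~Rebentrost, and T.~Vaidya. Quantum algorithms for the pathwise Lasso. arXiv:2312.14141, 2023.

\bibitem[DM21]{DM21} R.~Dwivedi and L.~Mackey. Kernel thinning. arXiv:2105.05842, 2021.

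\bibitem[FNLSS15]{FNLSS15} E.~Frandi, R.~\~Nanculef, S.~Lodi, C.~Sartori, and J.~Suykens. Fast and scalable Lasso via stochastic Frank-Wolfe methods with a convergence guarantee. arXiv:1510.07169, 2015.

\bibitem[FW56]{FW56} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem[GAW19]{GAW19} A.~Gily\'en, S.~Arunachalam, and N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. In \emph{SODA}, 2019. arXiv:1711.00465.

\bibitem[GKLPZ22]{GKLPZ22} T.~Giurgica-Tiron, I.~Kerenidis, F.~Labib, A.~Prakash, and W.~Zeng. Low depth algorithms for quantum amplitude estimation. \emph{Quantum}, 6:745, 2022.

\bibitem[Har20]{Har20} A.~Harrow. Small quantum computers and large classical data sets. arXiv:2004.00026, 2020.

\bibitem[HK12]{HK12} E.~Hazan and T.~Koren. Linear regression with limited observation. In \emph{ICML}, 2012.

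\bibitem[HLS22]{HLS22} Y.~Hamoudi, Q.~Liu, and M.~Sinha. The NISQ complexity of collision finding. arXiv:2211.12954, 2022.

\bibitem[HS05]{HS05} P.~H{\o}yer and R.~\v{S}palek. Quantum fan-out is powerful. \emph{Theory of Computing}, 1:81--103, 2005.

\bibitem[Jay09]{Jay09} T.~S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. In \emph{APPROX-RANDOM}, 2009.

\bibitem[KPA18]{KPA18} T.~Kerdreux, F.~Pedregosa, and A.~d'Aspremont. Frank-Wolfe with subsampling oracle. arXiv:1803.07348, 2018.

\bibitem[LJ25]{LJ25} C.~Liu and Z.~Ji. Accelerating regression tasks with quantum algorithms. arXiv:2509.24757, 2025.

\bibitem[LSV86]{LSV86} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7(2):151--160, 1986.

\bibitem[OWY25]{OWY25} K.~Oshio, K.~Wada, and N.~Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv preprint, 2025.

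\bibitem[PT20]{PT20} J.~Phillips and W.~M. Tai. Near-optimal coresets of kernel density estimates. \emph{Discrete \& Computational Geometry}, 63:867--887, 2020.

\bibitem[SZ19]{SZ19} X.~Sun and Y.~Zheng. Hybrid decision trees: longer quantum time is strictly more powerful. arXiv:1911.13091, 2019.

\bibitem[Tib96]{Tib96} R.~Tibshirani. Regression shrinkage and selection via the Lasso. \emph{Journal of the Royal Statistical Society B}, 58:267--288, 1996.

\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}
\end{document}
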